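\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
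\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\hgt}{\mathrm{ht}}

\begin{document}

\title{A universal law for the minimal time of weakly controlled linear systems on cylinders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-input linear control systems satisfying the Lie algebra rank condition on the cylinder $\R\times\T^n$, $n\geq2$, regarded as a homogeneous space of the solvable group $\R\ltimes_A\R^n$, and we let the control bound $\rho$ tend to zero. On almost every fiber, the time needed to join any two points is $\rho^{-(n-1)/(n+1)}$ up to a power of $\log(1/\rho)$. After division by an explicit factor, the minimal time for a prescribed irrational displacement has a limit distribution. This holds when the fiber is chosen at random and also, in logarithmic average over $\rho$, on almost every fixed fiber. The limit is the minimal time of a nilpotent system on a random cylinder. Its law depends only on $n$, except possibly when $0$ and the eigenvalues of $A$ form an arithmetic progression and the lattice satisfies a rationality condition. Exceptions do occur. As $n\to\infty$, the universal law concentrates at the number $8$.
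\end{abstract}

\section{Introduction}

The minimal-time problem asks two things about a pair of states of a controllable system: which trajectory joins them fastest, and how long it takes. The Pontryagin maximum principle addresses the first question. If the state space is not simply connected, it does much less for the second one, since infinitely many homotopy classes compete for the minimum.

A linear control system (LCS) on a Lie group $S$ has a drift whose flow consists of automorphisms, and invariant control vectors \cite{AT}. It descends to a homogeneous space $H\setminus S$ when that flow preserves $H$. By Jouan's theorem \cite{Jouan}, such systems model all transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra.

Ayala, Da Silva and Torreblanca \cite{ADT} solved the minimal-time problem for the LCS $\dot x=u$, $\dot y=\rme^x-1$, $|u|\leq\rho$, on the cylinder $\R\times\R/\Z$. They reduced it to points of a single fiber, and then to deciding which of two explicit functions first takes an integer value, a competition they called a race to $\Z$. On the cylinder $\R\times\T^n$, the LCSs take the form
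$$\dot x=u,\qquad \dot y=\gamma(x)=\int_0^x\rme^{sA}\xi\,ds,\qquad |u|\leq\rho .$$
They describe $n$ oscillators whose frequencies are tuned by one slowly varying parameter. The race is now between the points of $\Z^n$, and its outcome depends on the Diophantine properties of the frequencies.

We determine this outcome for weak controls, in every dimension $n\geq2$, under the Lie algebra rank condition. Between distinct fibers the minimal time is $|x_1-x_0|/\rho+O(1)$, so the real problem lies inside a fiber. Let $T_\rho(x,y)$ be the minimal time to return to the fiber over $x$ with the phases shifted by $y$, and put
\begin{equation}\label{theta}
w=\det\Big(\gamma,\gamma',\frac{\gamma''}{2!},\dots,\frac{\gamma^{(n-1)}}{(n-1)!}\Big),\qquad
\theta_\rho(x)=\rho^{-\frac{n-1}{n+1}}\,|w(x)|^{-\frac{2}{n(n+1)}} .
\end{equation}
We prove the following.
\begin{itemize}
\item For almost every $x$, the quantity $\sup_yT_\rho(x,y)$ equals $\theta_\rho(x)$ up to a power of $\log(1/\rho)$.
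\item For every $y\notin\Q^n$, the quotient $T_\rho(x,y)/\theta_\rho(x)$ has a limit distribution as $\rho\to0$. This holds for $x$ random with any density, and for almost every fixed $x$ in logarithmic average over $\rho$.
\item The limit is a law depending only on $n$, unless $n\geq3$ and $\gamma$ is self-dual for a rational bilinear form. Self-duality forces $0$ and the eigenvalues of $A$ to form an arithmetic progression. We give a system of this kind with a different law.
\item The universal law has a tail of exact order $r^{-n(n+1)/2}$, and it converges to the point mass at $8$ as $n\to\infty$.
\end{itemize}
Thus, away from the exceptions, all these systems have the same rescaled minimal time in distribution, whatever the group, the drift and the lattice. Apart from the condition on the spectrum, the results hold for every $C^n$ curve $\gamma$ with $w\neq0$ almost everywhere, provided self-duality is imposed pointwise.

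For time-optimal control of LCSs on groups we refer to \cite{AJTZ}, and for asymptotics of the minimal time of linear oscillators to \cite{FO}. We know of no earlier limit law for a minimal-time function. Random lattices are known to govern hitting times of uncontrolled integrable flows \cite{DMS} and Frobenius numbers \cite{Marklof}, and those results suggested the form of ours. The lattices we need come from the osculating flags of $\gamma$. For plane curves they were introduced by Elkies \cite{Elkies}, who asked about their distribution and noticed that conics are special. Convergence in distribution for translates of analytic curves was studied in general by Yang \cite{Yang}. Bersudsky, Kim and Lim \cite{BKL} treat Wronskian curves and the irreducible $\SL_2(\R)$, with Frobenius numbers in view. Almost sure equidistribution is proved in \cite{Shi} for homogeneous pieces and in \cite{SW} for analytic curves in abelian horospheres. We need an almost sure statement for affine lattices along curves of full flags, and we prove it from the theorems of Ratner and Shah. The Lyapunov functions and the martingale arguments in that proof follow \cite{EMM,BQ,EMiMo,CE,Shi}.

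The paper is organized as follows. Section 2 describes the systems and states the results that we quote. In Section 3 we reduce the problem to one fiber, rescale it to a nilpotent model, and study the universal law. Section 4 settles the race to $\Z^n$ by an equidistribution theorem. Section 5 locates the exceptional LCSs, proves the main results, and closes with examples.

\section{Preliminaries}

\subsection{Linear control systems on cylinders}

Fix $n\geq2$ and a real $n\times n$ matrix $A\neq0$. Let $S$ be $\R\times\R^n$ with the product
$$(x_1,y_1)*(x_2,y_2)=(x_1+x_2,\;y_1+\rme^{x_1A}y_2).$$
For $H=\{0\}\times\Z^n$, the space $H\setminus S$ is the cylinder $\CC=\R\times\T^n$. The left-invariant vector fields are $(\alpha,\rme^{xA}\beta)$. If the flow of a linear vector field preserves $H$, it fixes $H$ pointwise. Its derivation then vanishes on $\{0\}\times\R^n$ and, since $A\neq0$, sends $(1,0)$ to a vector $(0,\xi)$. The single-input LCSs on $\CC$ are therefore
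$$\dot x=\alpha u,\qquad \dot y=\gamma(x)+u\,\rme^{xA}\beta,\qquad\mbox{where}\quad\gamma(x)=\int_0^x\rme^{sA}\xi\,ds .$$
The Lie algebra rank condition (LARC) requires $\alpha\neq0$. Subtracting $\alpha^{-1}\int_0^x\rme^{sA}\beta\,ds$ from $y$ preserves differences within a fiber. After rescaling the control, it brings the system to the form
\begin{flalign*}
&&\dot x=u,\qquad \dot y=\gamma(x),\qquad u\in[-\rho,\rho]. &&(\Sigma_\rho)
\end{flalign*}
The LARC holds if and only if $\xi,A\xi,\dots,A^{n-1}\xi$ span $\R^n$, that is, if and only if the components of $\gamma$ are linearly independent. The system of \cite{ADT} corresponds to $n=1$ and $A=\xi=1$.

From now on $\gamma:\R\to\R^n$ may be any curve of class $C^n$. Let $W(x)$ be the matrix with columns $\gamma^{(k)}(x)/k!$, $0\leq k<n$, so that $w=\det W$.

\begin{definition}\label{def}
The curve $\gamma$ is nondegenerate if $w\neq0$ almost everywhere. A point $x$ is exceptional if $n\geq3$ and some nondegenerate bilinear form $B$ with rational coefficients satisfies
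\begin{equation}\label{selfdual}
B\big(\gamma^{(i)}(x),\gamma^{(j)}(x)\big)=0\qquad\mbox{for all }\; i+j\leq n-2 .
\end{equation}
\end{definition}

We always assume that $\gamma$ is nondegenerate. For an LCS with the LARC this holds by analyticity. Controls are measurable, and $T_\rho(P_0,P_1)$ denotes the minimal time from $P_0$ to $P_1$. The time from $(x,[y_0])$ to $(x,[y_0+y])$ does not depend on $y_0$. We denote it by $T_\rho(x,y)$, and we set
$$\Theta_\rho(x)=\sup_{y\in\R^n}T_\rho(x,y).$$

\subsection{The space of grids}

A {\it grid} is a translate of a lattice of covolume one in $\R^n$. The group $G=\SL_n(\R)\ltimes\R^n\subset\SL_{n+1}(\R)$ of affine maps acts transitively on the set $X$ of grids, and $\Z^n$ has stabilizer $\Gamma=\SL_n(\Z)\ltimes\Z^n$. Let $\mu_X$ be the invariant probability. Let $\lambda(\Lambda)$ be the length of a shortest nonzero vector of the lattice $\Lambda-\Lambda$. It is bounded on $X$, and by reduction theory
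\begin{equation}\label{reduction}
\Lambda=g\Z^n\quad\mbox{for some } g\in G \mbox{ with }\quad \|g^{\pm1}\|\leq C\lambda(\Lambda)^{-C}.
\end{equation}
Throughout, $C$ and $c$ are positive constants that may change from line to line.

Index the canonical basis of $\R^n$ by $e_0,\dots,e_{n-1}$, and define
$$Ne_k=(k+1)e_{k+1}\;\;(k<n-1),\qquad Ne_{n-1}=0,\qquad U_s=\rme^{-sN},\qquad a_te_k=\rme^{(k-\frac{n-1}{2})t}e_k .$$
Then $a_tU_sa_{-t}=U_{\rme^ts}$. These matrices lie in the image $F$ of an irreducible representation of $\SL_2(\R)$, whose Lie algebra we call $\ff$. By Schur's lemma, $F$ fixes no nonzero vector of the Lie algebra $\fg$ of $G$. Up to a scalar, $F$ preserves exactly one bilinear form $b$. It is nondegenerate, and $b(e_i,e_j)=0$ unless $i+j=n-1$. We use three known results.

\begin{itemize}
\item[\bf (A)] (Dynkin; see \cite[Theorem 11.6]{Katz}.) A Lie algebra $\ff\subset\bar\fl\subsetneq\mathfrak{sl}_n(\R)$ preserves $b$. Its complexification is $\mathfrak{sl}_2$, $\mathfrak{sp}_n$ ($n$ even), $\mathfrak{so}_n$ ($n$ odd) or $\fg_2$ ($n=7$).

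\item[\bf (B)] (Ratner \cite{Ratner}.) For each $\Lambda\in X$, the closure $Y$ of $F\Lambda$ is an orbit of a closed connected group $L\supset F$, and it carries an $L$-invariant probability $\mu_Y$. We write $\YC$ for the family of these closures.

\item[\bf (C)] (Shah \cite[Theorem 1.7]{Shah}, applied to $\SL_2(\R)\to L$.) Let $\phi$ be bounded and continuous, and put $\mathsf A_t\phi(\Lambda)=\int_0^1\phi(a_tU_s\Lambda)\,ds$. If $F\Lambda$ is dense in $Y\in\YC$ and $\eta>0$, then $|\mathsf A_t\phi-\mu_Y(\phi)|\leq\eta$ on a fixed neighborhood of $\Lambda$ in $Y$, for all large $t$.
\end{itemize}

\section{Minimal-time trajectories on $\CC$}

\subsection{Reductions}

Distinct fibers are easy to handle.

\begin{lemma}\label{fibers}
If $x_0\neq x_1$, there is a constant $C$ such that, for all $\rho>0$ and all points $P_i$ in the fibers over $x_i$,
$$0\leq T_\rho(P_0,P_1)-\frac{|x_1-x_0|}{\rho}\leq C .$$
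In particular, $\Sigma_\rho$ is controllable.
\end{lemma}

\begin{proof}
The lower bound is clear. There are points $z_1,\dots,z_n$ between $x_0$ and $x_1$ at which the values of $\gamma$ form a basis. Travel at full speed and rest for a time $m_i\geq0$ at $z_i$. The rests add $\sum m_i\gamma(z_i)$ to $y$, and for large $C$ these vectors with $\sum m_i\leq C$ cover a translate of the unit cube.
\end{proof}

For a single fiber we rescale. A {\it loop} of duration $r$ is a $1$-Lipschitz map $z:[0,r]\to\R$ with $z(0)=z(r)=0$. Given a continuous curve $Q:\R\to\R^n$, the {\it displacement} of the loop is $\int_0^rQ(z(s))\,ds$. Let $K_Q(r)$ be the compact set of displacements of the loops of duration at most $r$. For a grid $\Lambda$, set
$$\tau_Q(\Lambda)=\inf\{r:\;K_Q(r)\cap\Lambda\neq\emptyset\},\qquad\bar\tau_Q(\Lambda)=\sup_{v\in\R^n}\tau_Q(\Lambda+v).$$
Fix $y\in\R^n$. For $w(x)\neq0$, define
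$$g(x)=|w(x)|^{1/n}W(x)^{-1},\qquad\Lambda_t(x)=a_t\,g(x)(\Z^n+y)\in X,$$
$$Q_{\varepsilon,x}(z)=\mathrm{diag}(1,\varepsilon^{-1},\dots,\varepsilon^{1-n})\,W(x)^{-1}\gamma(x+\varepsilon z).$$
By Taylor's formula, as $\varepsilon\to0$,
\begin{equation}\label{taylor}
Q_{\varepsilon,x}(z)\longrightarrow Q_0(z):=(1,z,\dots,z^{n-1})\qquad\mbox{locally uniformly in } z.
\end{equation}

\begin{lemma}\label{scaling}
Let $w(x)\neq0$, $\;t=\frac{2}{n+1}\log\frac1\rho+\frac{2}{n(n+1)}\log|w(x)|$, $\;\varepsilon=\rme^{-t}$ and $Q=Q_{\varepsilon,x}$. Then
$$T_\rho(x,y)=\theta_\rho(x)\,\tau_Q(\Lambda_t(x))\qquad\mbox{and}\qquad\Theta_\rho(x)=\theta_\rho(x)\,\bar\tau_Q(\Lambda_t(x)).$$
\end{lemma}

\begin{proof}
The number $\theta=\theta_\rho(x)$ satisfies $\varepsilon/\theta=\rho$ and $\theta|w(x)|^{1/n}\varepsilon^{(n-1)/2}=1$. By the first relation, the trajectories that return to the fiber have first coordinate $x+\varepsilon z(\cdot/\theta)$, where $z$ is a loop. Such a trajectory lasts $\theta r$ and shifts the phases by $v=\theta\int_0^r\gamma(x+\varepsilon z)\,ds$. By the second relation, $a_tg(x)v=\int_0^rQ(z)\,ds$. Finally, $v\in\Z^n+y$ if and only if $a_tg(x)v\in\Lambda_t(x)$.
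\end{proof}

\subsection{The model system}

When $Q=Q_0$ we drop the subscript, and we put $K=\bigcup_rK(r)$. Thus $\tau$ is the minimal time of the nilpotent system
$$\dot z=u,\qquad \dot v_k=z^k\quad(0\leq k<n),\qquad |u|\leq1,$$
from the origin to $\{0\}\times\Lambda$. The coordinate $v_0$ is the duration. With $\Delta_r=\mathrm{diag}(r,r^2,\dots,r^n)$ we have $K(r)=\Delta_rK(1)$. Hence
$$\mathrm{vol}\,K(r)=V_n\,r^d,\qquad\mbox{where}\quad d=\frac{n(n+1)}2,\quad V_n=\mathrm{vol}\,K(1).$$
Let $O(r)$ be the set of displacements of loops of duration less than $r$ that rest for a positive time at $n$ distinct points, and let $O=\bigcup_rO(r)$. We give the space of curves $Q$ the topology of locally uniform convergence.

\begin{lemma}\label{model}
\begin{enumerate}
\item The set $O(r)$ is open and nonempty. Each of its compact subsets lies in $K_Q(r)$ for all $Q$ close to $Q_0$.
\item The set $K\setminus O$ has Lebesgue measure zero.
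\item The maps $(Q,\Lambda)\mapsto\tau_Q(\Lambda)$ and $(Q,\Lambda)\mapsto\bar\tau_Q(\Lambda)$ are lower semicontinuous. They are finite and continuous at $(Q_0,\Lambda)$ whenever $\Lambda\cap K\subset O$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $v\in O(r)$ as $c(Q_0)+\sum m_iQ_0(z_i)$, where $m_i>0$ are the resting times and $c(Q)$ is the displacement of the loop with these rests removed. The vectors $Q_0(z_i)$ form a basis. So for $(Q,v')$ near $(Q_0,v)$, the equation $v'=c(Q)+\sum m_i'Q(z_i)$ has a solution $m'$ near $m$. The claims follow by compactness.

2. For a closed interval $I$ with distinct rational endpoints, let $K_I$ be the set of displacements of the loops whose range contains $I$. It is closed by the Arzel\`a--Ascoli theorem. Choose distinct $z_1,\dots,z_n\in I$ and put $e=\sum Q_0(z_i)$. Inserting rests shows that $K_I+se\subset O$ for $s>0$. A line parallel to $e$ therefore meets $K_I\setminus O$ at most once, and this set is null. The countably many $K_I$ cover $K$, except for the ray given by constant loops.

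3. The map $\tau_Q(\Lambda)$ is lower semicontinuous by Arzel\`a--Ascoli, and so is the supremum $\bar\tau_Q(\Lambda)$. Both are finite for $Q_0$, because $K(r)$ contains arbitrarily large balls as $r$ grows. If $\Lambda\cap K\subset O$ and $r>\tau(\Lambda)$, then $\Lambda$ meets $O(r)$. Item 1 gives $\tau_Q(\Lambda')\leq r$ for $(Q,\Lambda')$ near $(Q_0,\Lambda)$.

Now let $r>r'>\bar\tau(\Lambda)$ and take $o\in O(r-r')$. By concatenation, $K(r')+o$ is a compact subset of $O(r)$, and it meets every translate of $\Lambda$. A compact neighborhood of it in $O(r)$ meets every translate of every grid near $\Lambda$. Item 1 gives $\bar\tau_Q(\Lambda')\leq r$ nearby.
\end{proof}

\subsection{The universal law}

The {\it universal law} is the distribution of $\tau$ under $\mu_X$.

\begin{proposition}\label{law}
For all $r>0$,
\begin{equation}\label{twosided}
\frac{V_nr^d}{1+V_nr^d}\leq\mu_X(\tau\leq r)\leq V_nr^d .
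\end{equation}
For $r\geq1$, the probability $\mu_X(\tau>r)$ lies between two positive multiples of $r^{-d}$. Moreover, $V_n^{-1/d}\to8$ as $n\to\infty$, and $\tau\to8$ in probability.
\end{proposition}

\begin{proof}
Let $\mathcal N=\#(\Lambda\cap K(r))$ and $V=V_nr^d$. Averaging over translations gives $\EE\,\mathcal N=V$. Together with Siegel's mean value formula, it gives $\EE\,\mathcal N(\mathcal N-1)=V^2$. The Markov and Cauchy--Schwarz inequalities yield (\ref{twosided}), and with it the upper bound for the tail.

For the lower bound, consider the box $|\ell_k|\leq r^{-k-1}/(4n)$, $0\leq k<n$. It is $\SL_n(\R)$-equivalent to a cube of volume $cr^{-d}$. By \cite[Proposition 7.1]{KM}, it contains a nonzero vector $\ell$ of the dual lattice of $\Lambda-\Lambda$ with probability at least $cr^{-d}$. We have $|\langle\ell,v\rangle|\leq1/4$ on $K(r)$. On $\Lambda$, the function $\langle\ell,\cdot\rangle$ is constant modulo $1$, and this constant is uniformly distributed given the lattice. So $\Lambda$ misses $K(r)$ with conditional probability at least $1/2$.

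It remains to estimate $V_n$. Fix $m\geq1$. The range of a loop of duration at most $1$ lies in one of $m$ fixed intervals of length $l=\frac12+\frac1{2m}$. On such an interval, the monic Chebyshev polynomial of degree $k$ is bounded by $2(l/4)^k$. Replacing $z^k$ by these polynomials is a unipotent change of the coordinates $v_k$. Hence
$$V_n\leq m\,4^n\,(l/4)^{n(n-1)/2}.$$
Conversely, let $l<1/2$. Go to $l$ and back, resting at $z_1,\dots,z_n\in[0,l]$ for a total time at most $1-2l$. The displacements fill a simplex of volume $(1-2l)^n\prod_{i<j}|z_i-z_j|/n!$. Since $[0,l]$ has transfinite diameter $l/4$, the product can be made at least $(l/4)^{n(n-1)/2}$. Thus $V_n^{1/d}\to1/8$, and (\ref{twosided}) gives the last claim.
\end{proof}

\section{The race to $\Z^n$}

By Lemma \ref{scaling}, we must find how the grids $\Lambda_t(x)$ are distributed. The starting point is that moving $x$ acts on them almost like $U_s$.

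Indeed, $W'=W(N+R)$, where $R$ is continuous and only its last column can be nonzero. So $g'=-(N+R_0)g$, with $R_0$ upper triangular and traceless. The matrix $\Phi(s)=a_tg(x+\rme^{-t}s)g(x)^{-1}a_{-t}$ solves
$$\Phi'=-(N+\rme^{-t}a_tR_0a_{-t})\Phi,\qquad\Phi(0)=1,$$
and $a_tR_0a_{-t}$ is bounded for $t\geq0$. Therefore, as long as $x$ and $x+\rme^{-t}s$ stay in a fixed compact interval on which $w\neq0$,
\begin{equation}\label{local}
\Lambda_t(x+\rme^{-t}s)=h\,U_s\,\Lambda_t(x),\qquad h\in G,\quad\|h-1\|\leq C\rme^{-t}\qquad(|s|\leq1,\;t\geq0).
\end{equation}

\subsection{The closed orbits}

For $Y\in\YC$, let $\fl$ be the Lie algebra of its group $L$, and let $\fm$ be an $F$-invariant complement of $\fl$ in $\fg$.

\begin{lemma}\label{orbits}
The family $\YC$ is countable and contains $X$. There is $\kappa=\kappa(n)\geq1$ such that each $Y\in\YC$ has the following properties.
\begin{enumerate}
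\item The algebra $\Ad(g^{-1})\fl$ is defined over $\Q$ whenever $g\in G$ and $g\Z^n\in Y$.
\item For some $c_Y>0$ and every $\Lambda\in X$, at most one $\omega\in\fm$ satisfies both $\Lambda\in\exp(\omega)Y$ and $\|\omega\|\leq c_Y\lambda(\Lambda)^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
By complete reducibility, $\fg$ has no nonzero trivial subquotient as an $\ff$-module. Hence $\fl$ is its own normalizer in $\fg$, and the ideal of $\fl$ generated by $\ff$ is $\fl$.

1. Let $L'=g^{-1}Lg$. The Zariski closure of its lattice $L'\cap\Gamma$ is defined over $\Q$ and normalizes $L'$. By the Borel density theorem \cite{Dani}, it contains every unipotent one-parameter subgroup of $L'$, hence every $L'$-conjugate of $g^{-1}Fg$. By the two facts above, its Lie algebra is $\Ad(g^{-1})\fl$.

2. Let $\mathcal V$ be the lattice of integer points of $\bigwedge^{\dim L}\fg$. The unimodular group $L$ fixes the line $\bigwedge^{\dim L}\fl$ pointwise. By item 1, this line contains a vector $p\neq0$ that belongs to $g\mathcal V$ for one, and so for every, $g$ with $g\Z^n\in Y$. The stabilizer of $p$ has Lie algebra $\fl$, so $\omega\mapsto\exp(\omega)p$ is injective near $0$ in $\fm$. Suppose that two distinct small vectors $\omega,\omega'$ work for $\Lambda=g\Z^n$. Then $\exp(\omega)p$ and $\exp(\omega')p$ are distinct points of $g\mathcal V$. By (\ref{reduction}), their distance is at least $c\lambda(\Lambda)^\kappa$. It is also at most $C(\|\omega\|+\|\omega'\|)$, which proves the claim.

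By item 1, only countably many groups $L'$ occur. For a fixed $L'$, the cosets $gL'$ with $F\subset gL'g^{-1}$ are isolated in $G/L'$. Indeed, if $\exp(\omega)gL'$ is another one, with $\omega\in\fm$ small, then $F$ fixes $\exp(\omega)p$. By injectivity $F$ fixes $\omega$, so $\omega=0$. Thus $\YC$ is countable. Its members other than $X$ are null sets and cannot cover $X$, so $X\in\YC$.
\end{proof}

For a small $\varepsilon_Y>0$, we measure the distance to $Y$ by
$$D_Y(\Lambda)=\min\big\{\varepsilon_Y,\;\inf\{\|\omega\|:\;\omega\in\fm,\;\Lambda\in\exp(\omega)Y\}\big\},$$
and we decrease $c_Y$ so that $c_Y\lambda^\kappa\leq\varepsilon_Y$. This function vanishes exactly on $Y$. The invariance of $\fm$ and the local decomposition $G=\exp(\fm)L$ give
\begin{equation}\label{lip}
C^{-1}D_Y(\Lambda)\leq D_Y(f\Lambda)\leq CD_Y(\Lambda),\qquad|D_Y(h\Lambda)-D_Y(\Lambda)|\leq C\|h-1\|,
\end{equation}
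for $f$ in a compact subset of $F$ and $h\in G$ near $1$.

\subsection{Two Lyapunov functions}

For an integer $M\geq2$, let $\sigma_j=a_{\log M}U_{j/M}$ for $0\leq j<M$, and let $\mathsf P\phi(\Lambda)=\frac1M\sum_j\phi(\sigma_j\Lambda)$.

\begin{lemma}\label{lyap}
There are $M$, $\delta\in(0,1]$ and a continuous proper function $\hgt:X\to[1,\infty)$ with the following properties.
\begin{enumerate}
\item $\mathsf P\,\hgt\leq\frac18\hgt+2$ and $\hgt\geq c\lambda^{-\delta}$. Moreover, $\hgt(h\Lambda)/\hgt(\Lambda)$ is bounded for $h$ in a compact subset of $G$, and is at most $2$ for $h$ near $1$.
\item For each $Y\neq X$ in $\YC$ there is $C_Y>0$ such that $f_Y=D_Y^{-\delta/\kappa}+C_Y\hgt$ satisfies $\mathsf Pf_Y\leq\frac14f_Y+C$ outside $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be a unit vector of $\fg$, or a decomposable unit vector of $\bigwedge^i\R^n$ with $0<i<n$. It is not fixed by $F$. If $\pi$ is the projection onto the eigenspaces expanded by $a_1$, the polynomial $s\mapsto\pi U_sv$ is therefore nonzero. These polynomials have bounded degree and form a compact family. So $\int_0^1\|\pi U_sv\|^{-\delta}ds\leq C$ for a small $\delta$, and hence $\int_0^1\|a_tU_sv\|^{-\delta}ds\leq C\rme^{-\delta t/2}$. Since $a_{\log M}U_s=U_{Ms-j}\,\sigma_j$, we can fix $M$ so large that
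\begin{equation}\label{expand}
\frac1M\sum_j\|\sigma_jv\|^{-\delta}\leq16^{-\kappa}\|v\|^{-\delta}
\end{equation}
for all these vectors and their nonzero multiples.

1. We follow \cite[Section 5]{EMM}. Let $\alpha_i(\Lambda)$ be the maximum of $|\Pi|^{-\delta}$ over the primitive sublattices $\Pi$ of rank $i$ of $\Lambda-\Lambda$, where $|\Pi|$ is the covolume. Thus $\alpha_0=\alpha_n=1$. Let $\Pi$ attain the maximum. If each $\sigma_j\Pi$ attains it for $\sigma_j\Lambda$, then (\ref{expand}) applies. Otherwise some $\Pi'\neq\Pi$ has $|\Pi'|\leq C|\Pi|$, and we use $|\Pi\cap\Pi'|\,|\Pi+\Pi'|\leq|\Pi|\,|\Pi'|$. In both cases,
$$\mathsf P\alpha_i\leq\tfrac1{16}\alpha_i+C\max_{1\leq l\leq\min(i,n-i)}\sqrt{\alpha_{i-l}\,\alpha_{i+l}}\qquad(0<i<n).$$
Put $\hgt=\sum_{i=0}^n\epsilon^{i(n-i)}\alpha_i$. Since $\epsilon^{i(n-i)}\sqrt{\alpha_{i-l}\alpha_{i+l}}\leq\epsilon^{l^2}\hgt$, a small $\epsilon$ gives the inequality for $\mathsf P\,\hgt$. Properness is Mahler's criterion, and the other properties are immediate.

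2. Suppose that $D_Y(\Lambda)=\|\omega\|\leq c'\lambda(\Lambda)^\kappa$ with $c'$ small. Lemma \ref{orbits} gives $D_Y(\sigma_j\Lambda)=\|\Ad(\sigma_j)\omega\|$ for all $j$, and we apply (\ref{expand}) with Jensen's inequality. If instead $D_Y(\Lambda)>c'\lambda(\Lambda)^\kappa$, then (\ref{lip}) gives $D_Y(\sigma_j\Lambda)^{-\delta/\kappa}\leq C\,\hgt(\Lambda)$. In both cases,
$$\mathsf PD_Y^{-\delta/\kappa}\leq\tfrac1{16}D_Y^{-\delta/\kappa}+C\,\hgt .$$
Now take $C_Y=8C$ and use item 1.
\end{proof}

\subsection{Equidistribution}

The set $\{w\neq0\}$ is a countable union of $M$-adic intervals whose closures lie in it. Fix one of them, $J$, with its normalized Lebesgue measure $\PP$. For large $k$, put
$$t_k=k\log M,\qquad x_k=M^{-k}\lfloor M^kx\rfloor,\qquad Z_k(x)=\Lambda_{t_k}(x_k),$$
and let $\FC_k$ be the $\sigma$-algebra generated by $x_k$. By (\ref{local}),
\begin{equation}\label{chain}
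Z_{k+1}=h_k\,\sigma_jZ_k,\qquad\|h_k-1\|\leq CM^{-k},
\end{equation}
where $j$, the next digit of $x$, is uniformly distributed and independent of $\FC_k$. Likewise,
\begin{equation}\label{interp}
\Lambda_t(x)=h\,f\,Z_k(x)\qquad\mbox{for } t_k\leq t\leq t_{k+1},
\end{equation}
with $\|h-1\|\leq CM^{-k}$ and $f$ in a fixed compact subset of $F$.

Let $G^-$ be the group of those $h\in G$ with $a_tha_{-t}\to1$ as $t\to+\infty$, and set
$$I_Y=\{x:\;w(x)\neq0,\;\Lambda_0(x)\in G^-Y\}.$$
The {\it empirical measures} of $x$ are the Ces\`aro averages of the point masses at $Z_k(x)$.

\begin{proposition}\label{avoid}
\begin{enumerate}
\item The laws of the $Z_k$ are tight. For almost every $x\in J$, the empirical measures are tight, and $\hgt(\Lambda_t(x))=O(t^2)$ as $t\to\infty$.
\item Let $Y\in\YC$, $Y\neq X$. For almost every $x\in J\setminus I_Y$, every limit of the empirical measures gives $Y$ mass zero. So does every limit of the laws of $Z_k$ conditioned on a subset of $J\setminus I_Y$ of positive measure.
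\end{enumerate}
\end{proposition}

\begin{proof}
We first record an elementary fact. Let $f_k\geq0$, $k\geq m$, be adapted, with $f_m$ bounded and $\EE(f_{k+1}|\FC_k)\leq\frac12f_k+C$. Then
\begin{equation}\label{drift}
\EE(f_k|\FC_m)\leq f_m+2C,\qquad\mbox{and the Ces\`aro averages of }\sqrt{f_k}\mbox{ are a.s.\ bounded.}
\end{equation}
The first claim follows by induction. For the second, the martingale differences $\sqrt{f_{k+1}}-\EE(\sqrt{f_{k+1}}\,|\FC_k)$ are bounded in $L^2$, so their averages tend to zero almost surely. It then suffices to sum the inequalities $\EE(\sqrt{f_{k+1}}\,|\FC_k)\leq2^{-1/2}\sqrt{f_k}+\sqrt C$.

1. By (\ref{chain}) and Lemma \ref{lyap}, this fact applies to $f_k=\hgt(Z_k)$, which gives both tightness statements. By the Borel--Cantelli lemma, almost surely $\hgt(Z_k)\leq k^2$ for all large $k$. Now use (\ref{interp}).

2. Write $D=D_Y$ and $\delta'=\delta/\kappa$. We claim that almost every $x\notin I_Y$ satisfies
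\begin{equation}\label{escape}
D(Z_m)>M^{-m/2}\quad\mbox{and}\quad\hgt(Z_m)\leq m^2\qquad\mbox{for infinitely many } m.
\end{equation}
Suppose that $x$ satisfies the height bounds of item 1, but not (\ref{escape}). Then, for large $t$, we have $D(\Lambda_t(x))\leq C\rme^{-t/2}$ and $\lambda(\Lambda_t(x))\geq ct^{-2/\delta}$. Let $\omega_t\in\fm$ realize $D(\Lambda_t(x))$. The uniqueness in Lemma \ref{orbits} gives $\omega_{t+s}=\Ad(a_s)\omega_t$ for $0\leq s\leq1$, and hence for all $s\geq0$. So $\exp\omega_t\in G^-$ and $x\in I_Y$. This proves the claim.

By (\ref{lip}) and (\ref{chain}), there is $C_1$ such that, for large $k$, the inequality $D(Z_k)>C_1M^{-k}$ implies $D(Z_{k+1})\geq\frac12D(\sigma_jZ_k)$. On this event, Lemma \ref{lyap} gives
$$\EE(f_Y(Z_{k+1})|\FC_k)\leq\tfrac12f_Y(Z_k)+C.$$
For $k>m$, with $m$ large, define
$$\EC_{m,k}=\{D(Z_i)>C_1M^{-i}\mbox{ for } m\leq i<k\}\in\FC_{k-1},\qquad\EC_m=\bigcap_{k>m}\EC_{m,k}.$$
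Then (\ref{drift}) applies to $f_m=f_Y(Z_m)1_{\EC_{m,m+1}}$ and $f_k=f_Y(Z_k)1_{\EC_{m,k}}$, with $C$ independent of $m$. If the inequality defining $\EC_m$ first fails at $k>m$, then $f_k\geq(C_1M^{-k})^{-\delta'}$. So wherever the two inequalities in (\ref{escape}) hold, Markov's inequality yields
$$\PP(J\setminus\EC_m\,|\,\FC_m)\leq\sum_{k>m}(C_1M^{-k})^{\delta'}(f_m+2C)\leq CM^{-m\delta'}\big(M^{m\delta'/2}+m^2\big).$$
The right-hand side tends to zero. By L\'evy's zero--one law, almost every $x\notin I_Y$ belongs to the increasing union $\bigcup_m\EC_m$.

On $\EC_m$ we have $f_k=f_Y(Z_k)$ for all $k\geq m$. Hence the averages of $\sqrt{f_Y(Z_k)}$ are almost surely bounded there, and $\sup_k\EE(f_Y(Z_k)1_{\EC_m})<\infty$. Since $f_Y:X\to(0,\infty]$ is continuous and is infinite on $Y$, both assertions follow.
\end{proof}

Enumerate $\YC$. For $w(x)\neq0$, let $Y(x)$ be the first orbit of minimal dimension among those with $x\in I_Y$. It exists, because $x\in I_X$.

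\begin{theorem}\label{equi}
\begin{enumerate}
\item For almost every $x$ and every bounded continuous $\phi:X\to\R$,
$$\lim_{T\to\infty}\frac1T\int_0^T\phi(\Lambda_t(x))\,dt=\mu_{Y(x)}(\phi).$$
\item For every such $\phi$, every probability density $\varrho$ on $\R$ and every continuous function $\zeta$ on $\{w\neq0\}$,
$$\lim_{t\to\infty}\int\phi(\Lambda_{t+\zeta(x)}(x))\,\varrho(x)\,dx=\int\mu_{Y(x)}(\phi)\,\varrho(x)\,dx .$$
\end{enumerate}
\end{theorem}

\begin{proof}
The limits are probability measures, so it is enough to treat a countable dense set of compactly supported $\phi$. Fix $Y\in\YC$ and a set $I\subset J$ of positive measure on which $Y(x)=Y$. Let $Y^*$ be the set of points with a dense $F$-orbit in $Y$.

For $x\in I$ we have $D_Y(Z_k)\to0$. Also $x\notin I_{Y'}$ for every $Y'\subsetneq Y$ in $\YC$, since such an orbit has smaller dimension. These countably many orbits cover $Y\setminus Y^*$. By Proposition \ref{avoid}, for almost every $x\in I$, all limits of the empirical measures are probabilities carried by $Y^*$. The same holds for the compact set $\mathcal M$ of limits of the laws $\nu_k$ of $Z_k$ conditioned on $I$. Moreover, (\ref{local}) and uniform continuity give
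\begin{equation}\label{cond}
\EE\big(\phi(\Lambda_{t_k+t})\,|\,\FC_k\big)-\mathsf A_t\phi(Z_k)\longrightarrow0\qquad(k\to\infty),
\end{equation}
uniformly on $J$ and for bounded $t\geq0$.

1. After replacing $\phi$ by the mean of $\phi(a_s\,\cdot)$ over $0\leq s\leq\log M$, it suffices to find the limit of the averages of $\phi_k=\phi(\Lambda_{t_k}(x))$. Fix $l$. For $m>l$, write
$$\phi_{k+l}-\EE(\phi_{k+l}|\FC_k)=\big[\phi_{k+l}-\EE(\phi_{k+l}|\FC_{k+m})\big]+\big[\EE(\phi_{k+l}|\FC_{k+m})-\EE(\phi_{k+l}|\FC_k)\big].$$
By (\ref{local}), the first bracket is uniformly small when $m$ and $k$ are large. Along each residue class of $k$ modulo $m$, the second is a bounded sequence of martingale differences. So the averages of the left-hand side tend to zero almost surely.

Consider a subsequence along which the empirical measures converge to $\nu$. By (\ref{cond}), the averages of $\phi_k$ converge along it to $\nu(\mathsf A_{t_l}\phi)$, for every $l$. Letting $l\to\infty$, we see from (C) and dominated convergence that this number is $\mu_Y(\phi)$.

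2. The measure $\mu_Y$ is invariant under $a_s$. Approximating $\varrho$ and $\zeta$ by simple functions, we may therefore assume that $\zeta=0$ and that $\varrho$ is the uniform density on $I$. Fix $\eta>0$, and let $Y_l$ be the interior in $Y$ of the set where $|\mathsf A_t\phi-\mu_Y(\phi)|\leq\eta$ for all $t\geq l$. By (C), these open sets increase and cover $Y^*$. The maps $\nu\mapsto\nu(Y_l)$ are lower semicontinuous on the compact set $\mathcal M$. So there is $l$ with $\nu(Y_l)>1-\eta$ for all $\nu\in\mathcal M$.

Write $t=t_k+t'$ with $l\leq t'\leq l+\log M$. Since $\EE(1_I|\FC_k)\to1_I$ in $L^1$, relation (\ref{cond}) gives
$$\EE\big(\phi(\Lambda_t)\,|\,I\big)=\nu_k(\mathsf A_{t'}\phi)+o(1).$$
Every limit of the right-hand side has the form $\nu(\mathsf A_{t''}\phi)$ with $\nu\in\mathcal M$ and $t''\geq l$. It is thus within $\eta(1+2\|\phi\|_\infty)$ of $\mu_Y(\phi)$.
\end{proof}

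It remains to identify the orbit.

\begin{proposition}\label{which}
Let $y\notin\Q^n$. For almost every $x$, the measure $\mu_{Y(x)}$ is invariant under all translations, and $Y(x)\neq X$ if and only if $x$ is exceptional.
\end{proposition}

\begin{proof}
Let $\fl$ be the algebra of $Y(x)$, and write $\Lambda_0(x)=h\Lambda'$ with $h\in G^-$ and $\Lambda'\in Y(x)$. The linear part $h_0$ of $h$ is upper triangular, and the last coordinate of $h(0)$ is zero. The linear part $\bar\fl$ of $\fl$ contains $\ff$. It is therefore absolutely irreducible, and so semisimple. The $F$-invariant space $\fl\cap\R^n$ is $0$ or $\R^n$.

Suppose that it is $0$. By Whitehead's lemma, $L$ has a fixed point in $\R^n$. This point must be the origin, which is the only fixed point of $F$. By Lemma \ref{orbits}, the origin lies in the rational affine span of $\Lambda'$. Hence $h(0)=g(x)(y-q)$ for some $q\in\Q^n$, and the last coordinate of $v(x)=W(x)^{-1}(y-q)$ vanishes.

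For fixed $q$, this happens for only countably many $x$. To see it, let $\mathcal Z_k$ be the set where $v_k=\dots=v_{n-1}=0$. At a non-isolated point of $\mathcal Z_k$, $k\geq1$, the equation $v'=-(N+R)v$ gives $0=v_k'=-kv_{k-1}$. So $\mathcal Z_k\setminus\mathcal Z_{k-1}$ is countable, while $\mathcal Z_0$ is empty because $y\neq q$. We conclude that $\R^n\subset\fl$ for almost every $x$.

If, in addition, $Y(x)\neq X$, then $\bar\fl\neq\mathfrak{sl}_n(\R)$, and so $n\geq3$. By (A), the forms preserved by $\bar\fl$ are exactly the multiples of $b$. By Lemma \ref{orbits}, a nonzero multiple $b'$ is rational on $\Lambda'-\Lambda'$. Hence
$$B(v,v')=b'\big(h_0^{-1}g(x)v,\;h_0^{-1}g(x)v'\big)$$
is rational and nondegenerate. It satisfies (\ref{selfdual}), because $h_0^{-1}g(x)\gamma^{(i)}(x)$ lies in the span of $e_0,\dots,e_i$.

Conversely, let $B$ be an integral nondegenerate form satisfying (\ref{selfdual}). The form
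\begin{equation}\label{Bt}
B_t(v,v')=B\big(g(x)^{-1}a_{-t}v,\;g(x)^{-1}a_{-t}v'\big)
\end{equation}
is integral on $\Lambda_t(x)-\Lambda_t(x)$ and has constant determinant. Also $B_t(e_i,e_j)=\rme^{(n-1-i-j)t}B_0(e_i,e_j)$. By (\ref{selfdual}), $B_t$ converges to a nondegenerate form $B_\infty$. By Theorem \ref{equi}, for almost every $x$ the form $B_\infty$ is integral on the lattice of every grid in $Y(x)$. If $Y(x)=X$, continuity makes $B_\infty$ invariant under $\SL_n(\R)$, which is impossible for $n\geq3$.
\end{proof}

\section{The main results}

\subsection{Self-dual linear systems}

We begin by showing that, for an LCS, condition (\ref{selfdual}) can hold identically only for a very special spectrum.

\begin{proposition}\label{AP}
Let $n\geq3$, and let $\gamma(x)=\int_0^x\rme^{sA}\xi\,ds$ satisfy the LARC. Suppose that a nondegenerate real form $B$ satisfies (\ref{selfdual}) for all $x$. Then the $n+1$ roots of $z\det(z-A)$, counted with multiplicity, form an arithmetic progression in $\mathbb C$, possibly with difference zero.
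\end{proposition}

\begin{proof}
The curve $\gamma$ is annihilated by $\partial\det(\partial-A)$, where $\partial=d/dx$. Multiplying $\gamma$ by a real exponential shifts the roots, and it preserves (\ref{selfdual}) and $\gamma(0)=0$. So we may assume that $p(\partial)\gamma=0$, where
$$p(z)=z^{n+1}+p_2z^{n-1}+p_3z^{n-2}+\cdots$$
has the shifted roots. We work on a small interval $(0,x_0)$, with $\psi=|w|^{1/n}$. The curve $\eta=\gamma/\psi$ satisfies (\ref{selfdual}) and has constant Wronskian. It is thus a fundamental system of an operator
$$\mathcal L=\partial^n+q_2\partial^{n-2}+q_3\partial^{n-3}+\cdots.$$

Let $b_{ij}=B(\eta^{(i)},\eta^{(j)})$ for $0\leq i,j<n$. Differentiating (\ref{selfdual}) gives $b_{i,n-1-i}=(-1)^ib_{0,n-1}$. Since $\det(b_{ij})$ is a nonzero constant, so is $b_{0,n-1}$. Therefore $x'\mapsto B(\eta(x),\eta(x'))/b_{0,n-1}$ is the Cauchy function of $\mathcal L$ based at $x$. As a function of the base point, the Cauchy function solves the adjoint equation. Hence $\mathcal L^*\eta=0$, and so $\mathcal L^*=(-1)^n\mathcal L$. The coefficient of $\partial^{n-3}$ gives
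\begin{equation}\label{q3}
q_3=\tfrac{n-2}{2}\,q_2'.
\end{equation}

Put $v=\psi'/\psi$ and $\beta=\psi''/\psi$. The operator $\psi^{-1}p(\partial)\psi$ annihilates $\eta$, so it is divisible on the right by $\mathcal L$. The coefficient of $\partial^n$ identifies the quotient:
\begin{equation}\label{factor}
\psi^{-1}p(\partial)\psi=\big(\partial+(n+1)v\big)\mathcal L .
\end{equation}
The next two coefficients give
$$q_2=\tbinom{n+1}{2}\beta+p_2,\qquad q_2'+q_3+(n+1)vq_2=\tbinom{n+1}{3}(\beta'+v\beta)+(n-1)p_2v+p_3 .$$
Let $k_n=n(n+1)(n+2)/12$ and $\chi=k_n\beta+p_2/2$. Together with (\ref{q3}), these relations become
\begin{equation}\label{ode}
\chi'+4v\chi=p_3 .
\end{equation}

By (\ref{factor}), $p(\partial)=\psi^{-n}\,\partial\,\psi^{n+1}\mathcal L\,\psi^{-1}$. Taking adjoints, we get $p(-\partial)w=0$. Since $\gamma(0)=0$, the function $w$ vanishes to order at least $n$ at the origin. Up to constant factors, it follows that
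$$w=x^n\Big(1-\frac{p_2x^2}{(n+1)(n+2)}+\frac{p_3x^3}{(n+1)(n+2)(n+3)}+\cdots\Big),$$
$$\psi=x-\frac{p_2}{12k_n}x^3+\frac{p_3}{12k_n(n+3)}x^4+\cdots.$$
Thus $\chi=p_3x/(n+3)+O(x^2)$. Letting $x\to0$ in (\ref{ode}) gives $5p_3=(n+3)p_3$, and so $p_3=0$. Now (\ref{ode}) says that $\psi^4\chi$ is constant, whence $\chi=0$ and $\beta$ is a constant $\omega^2$.

Therefore $w$ is proportional to $\sinh^n(\omega x)$, or to $x^n$ if $\omega=0$. Its minimal annihilating polynomial is $\prod_{j=0}^n(z-(n-2j)\omega)$. This polynomial divides $p(-z)$ and has the same degree, which proves the claim.
\end{proof}

\subsection{The minimal time and its distribution}

Recall the normalization $\theta_\rho(x)$ from (\ref{theta}). We first determine the order of magnitude, with no arithmetic assumption.

\begin{theorem}\label{order}
Let $\gamma$ be nondegenerate and of class $C^n$. For every $x$ with $w(x)\neq0$,
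$$\liminf_{\rho\to0}\frac{\Theta_\rho(x)}{\theta_\rho(x)}\geq V_n^{-1/d}.$$
There is $C=C(n)$ such that, for almost every $x$ and all sufficiently small $\rho$,
$$\Theta_\rho(x)\leq\theta_\rho(x)\,\big(\log(1/\rho)\big)^{C}.$$
\end{theorem}

\begin{proof}
We use Lemma \ref{scaling}. By (\ref{taylor}), $K_{Q_{\varepsilon,x}}(r)$ lies in any given neighborhood of $K(r)$ when $\varepsilon$ is small. If $V_nr^d<1$, its volume is then less than $1$, and it cannot meet every translate of a grid. This proves the first claim.

Rescaling loops gives $K_{Q_{\varepsilon,x}}(r)=\Delta_rK_{Q_{r\varepsilon,x}}(1)$. By Lemma \ref{model}, this set contains a ball of radius $cr$ when $r\geq1$ and $r\varepsilon$ is small. By (\ref{reduction}), every ball of radius $C\lambda(\Lambda)^{-C}$ meets every translate of $\Lambda$. For almost every $x$, Proposition \ref{avoid} gives $\lambda(\Lambda_t(x))\geq ct^{-2/\delta}$ for large $t$. We may therefore take for $r$ a fixed power of $t$.
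\end{proof}

\begin{theorem}\label{limit}
Let $\gamma$ be nondegenerate and of class $C^n$, and let $y\notin\Q^n$. Put
$$\mathbf T_\rho(x)=\frac{\big(T_\rho(x,y),\;\Theta_\rho(x)\big)}{\theta_\rho(x)},$$
and let $\nu_x$ be the law of $(\tau,\bar\tau)$ under $\mu_{Y(x)}$.
\begin{enumerate}
\item If $x$ is random with a density $\varrho$, then $\mathbf T_\rho(x)$ converges in law to $\int\nu_x\,\varrho(x)\,dx$ as $\rho\to0$.
\item For almost every $x$ and every bounded continuous $\varphi:\R^2\to\R$,
$$\lim_{\rho_0\to0}\frac1{\log(1/\rho_0)}\int_{\rho_0}^1\varphi\big(\mathbf T_\rho(x)\big)\,\frac{d\rho}{\rho}=\int\varphi\,d\nu_x .$$
\item For almost every non-exceptional $x$, we have $Y(x)=X$, so $\nu_x$ depends only on $n$. For almost every exceptional $x$, the group of $Y(x)$ is $\bar L\ltimes\R^n$, with $\bar L$ of one of the types listed in (A).
\end{enumerate}
\end{theorem}

\begin{proof}
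Item 3 is Proposition \ref{which} together with (A). Let $t$ and $\varepsilon$ be as in Lemma \ref{scaling}, and note that $t$ is an affine function of $\log\rho$. By (\ref{taylor}) and Theorem \ref{equi}, the pair $(Q_{\varepsilon,x},\Lambda_t(x))$ converges in law to $(Q_0,\Lambda)$ in each of the two senses. Here $\Lambda$ has law $\int\mu_{Y(x)}\varrho(x)\,dx$ in the first case and $\mu_{Y(x)}$ in the second.

These laws are invariant under translations, and $K\setminus O$ is null. So $\Lambda\cap K\subset O$ almost surely. By Lemma \ref{model}, the map $(Q,\Lambda)\mapsto(\tau_Q(\Lambda),\bar\tau_Q(\Lambda))$ is Borel and is continuous at almost every point of the limit. Lemma \ref{scaling} and the continuous mapping theorem finish the proof.
\end{proof}

For linear control systems we obtain our main result.

\begin{theorem}\label{main}
Consider a single-input LCS on $\CC$ that satisfies the LARC, written in the form $\Sigma_\rho$, and let $y\notin\Q^n$. Assume one of the following:
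\begin{itemize}
\item[(i)] $n=2$;
\item[(ii)] $0$ and the eigenvalues of $A$, counted with multiplicity, do not form an arithmetic progression;
\item[(iii)] no nondegenerate rational form satisfies (\ref{selfdual}) identically in $x$.
\end{itemize}
Then, as $\rho\to0$, the quantity
$$\rho^{\frac{n-1}{n+1}}\;|w(x)|^{\frac{2}{n(n+1)}}\;T_\rho(x,y)$$
converges in distribution to the universal law of Proposition \ref{law}. The convergence holds for $x$ random with any density and, in logarithmic average over $\rho$, for almost every fixed $x$.
\end{theorem}

\begin{proof}
For $n=2$ there are no exceptional points. For $n\geq3$, condition (ii) implies (iii) by Proposition \ref{AP}. Under (iii), analyticity shows that each of the countably many rational forms satisfies (\ref{selfdual}) only on a discrete set. So almost every point is non-exceptional, and Theorem \ref{limit} applies.
\end{proof}

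The distributional description cannot be replaced by an ordinary asymptotic formula.

\begin{corollary}\label{osc}
Under the assumptions of Theorem \ref{main}, for almost every $x$,
$$\liminf_{\rho\to0}\frac{T_\rho(x,y)}{\theta_\rho(x)}=0\qquad\mbox{and}\qquad\limsup_{\rho\to0}\frac{T_\rho(x,y)}{\theta_\rho(x)}=\infty .$$
\end{corollary}

\begin{proof}
By Proposition \ref{law}, the universal law gives positive mass to $[0,r)$ and to $(r,\infty)$ for every $r>0$.
\end{proof}

\begin{example}
Let $\gamma(x)=(\rme^x-1,\;\rme^{2x}-1)$, which adds one phase to the system of \cite{ADT}. Here $w(x)=\rme^x(\rme^x-1)^2$, $K=\{v_0\geq0,\;|v_1|\leq v_0^2/4\}$ and $V_2=1/6$. For $y\notin\Q^2$, the quantity
$$\rho^{1/3}\,\rme^{x/3}\,|\rme^x-1|^{2/3}\;T_\rho(x,y)$$
is asymptotically distributed as the smallest abscissa of a point of a random planar grid in the cusp $K$.
\end{example}

\begin{example}
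Exceptions do occur, and the lattice alone can produce them. For $c>0$, let
$$\gamma_c(x)=(\rme^x-1)\big(c(1-\rme^{2x}),\;2c\,\rme^x,\;1+\rme^{2x}\big).$$
This curve defines an LCS with the LARC, for a matrix $A$ with eigenvalues $1,2,3$. Changing $c$ is a linear change of $y$, so it amounts to changing the lattice. The curve lies on the cone $y_1^2+y_2^2=c^2y_3^2$.

The symmetric part of a form that satisfies (\ref{selfdual}) identically is a multiple of the form of this cone. It is nonzero if the form is nondegenerate, since $n=3$ is odd. Thus condition (iii) holds when $c^2\notin\Q$, and Corollary \ref{osc} applies.

For $c^2=3$, the form $B$ of the cone is integral, satisfies (\ref{selfdual}), and does not represent zero over $\Q$. The forms (\ref{Bt}) are bounded for $t\geq0$, and $|B_t(v,v)|\geq1$ for every nonzero $v\in\Lambda_t(x)-\Lambda_t(x)$. Hence $\lambda(\Lambda_t(x))$ is bounded below. The proof of Theorem \ref{order} now gives $\Theta_\rho(x)=O(\theta_\rho(x))$ for every $x\neq0$. So $\nu_x$ has bounded support, whereas the universal law does not.
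\end{example}

\begin{remark}
By Proposition \ref{law} and Theorem \ref{main}, if we first let $\rho\to0$ and then $n\to\infty$, the quotient $T_\rho(x,y)/\theta_\rho(x)$ tends to $8$ in probability. The proof explains this constant. A loop of duration $r$ sweeps an interval of length at most $r/2$, whose transfinite diameter is at most $r/8$. The race ends when that diameter can reach $1$.
\end{remark}

\end{document}
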